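\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\odec}{\mathsf{Ordec}}
\newcommand{\bc}{\mathsf{bc}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Hel}{D_{\mathrm{H}}^2}
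\newcommand{\TV}{D_{\mathrm{TV}}}

\title{A Characterization of Offline Reinforcement Learning with\\ $Q^\star$-Approximation and Partial Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For which value classes $\calF$ is offline reinforcement learning possible under $Q^\star$-realizability and partial coverage, and with how many samples? Liu, Snyder and Wei \cite{LSW26} gave sufficient conditions through a decision complexity, $\odec$, and left a matching lower bound open. We give a characterization for every finite $\calF$. At constant confidence, the best sample complexity that is independent of the number of states is determined by one coefficient, the \emph{resolution}, up to a factor $O(\log|\calF|)$ and constant-factor changes in accuracy and failure probability. The resolution depends on the data only through the law of a single sample. The theorem covers transition and trajectory data and regularized MDPs. It also covers weight realizability, with an additional logarithmic cost for the weight class. Under Bellman completeness, we obtain a characterization with a logarithmic gap for guarantees that hold for all subclasses of $\calF$ and tolerate a completeness error at the statistical noise level. Finally, we determine the status of $\odec$. With squared Bellman error and a reward margin, it is polynomially tight once the coverage coefficient reaches $|\calF|$. It is not tight in general: there are problems on which error $O(1/n)$ is attainable for all $n\le|\calF|/2$, while deciding from a confidence set alone incurs constant error for every $n$.
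\end{abstract}

\section{Introduction}

Value-based offline reinforcement learning (RL) seeks a good policy using logged data and a class $\calF$ that contains the optimal value function $Q^\star$. The purpose of $\calF$ is to make the required amount of data independent of the number of states. Good coverage of the data does not ensure this \cite{FKSX22,JRSW24}. When only the optimal policy is covered, even Bellman completeness is insufficient \cite{LSW26}. Learning becomes possible when an estimation assumption is combined with a value gap, curvature or regularization \cite{CJ22,UKLS23,LSW26}.

These lower bounds concern specially built classes, and these upper bounds give sufficient conditions. For a given $\calF$, they generally do not tell us whether learning is possible. Liu, Snyder and Wei \cite{LSW26} unified the upper bounds through an offline decision-estimation coefficient, $\odec$, and left open whether it admits a matching lower bound.

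We give matching upper and lower bounds for every finite class. The starting point is that a guarantee which ignores the number of states must continue to hold when states are duplicated. With many copies of each state, the identity of a copy is useless to the learner. Copies also allow a single MDP to imitate any mixture of MDPs with the same $Q^\star$. The learning problem therefore becomes a union of $|\calF|$ convex problems, for which a single-sample coefficient is both necessary and sufficient.

\section{Results Overview}\label{sec:overview}

\paragraph{Matching bounds (Sections~\ref{sec:lower} and~\ref{sec:upper}).}
Suppose the learner receives no data. It is instead told the law of one sample, with copies of a state identified, up to squared Hellinger distance $1/N$. The resolution $\Res(\epsilon,\delta)$ is the least $N$ for which it can choose an $\epsilon$-optimal policy mixture with probability $1-\delta$. Let $n^\star(\epsilon,\delta)$ be the best sample complexity that does not depend on the number of states. We prove
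\begin{equation}\label{eq:main}
\frac{\delta}{5}\,\Res(2\epsilon,4\delta)
\;\le\; n^\star(\epsilon,\delta)\;\le\;
\Big\lceil \frac{4}{\delta}\,\Res\Big(\frac{\epsilon\delta}{3},\frac{\delta}{3}\Big)\log K\Big\rceil .
\end{equation}
Here $K=|\calF|$ under $Q^\star$-realizability, and $K=|\calF||\calW|$ if a weight class $\calW$ is also realizable. No factor of the horizon, the coverage coefficient, the number of actions or $1/\epsilon$ separates the two sides. In particular, a family of problems is learnable with a number of samples polynomial in $\log K$, $1/\epsilon$, $1/\delta$ and any other chosen parameters if and only if its resolution is polynomial in them.

\paragraph{An explicit form (Section~\ref{sec:explicit}).}
Under $Q^\star$-realizability and coverage $C$, it suffices to consider transition data of one kind. A fraction $1/C$ is generated by the optimal policy, and the rest is arbitrary subject to the Bellman equation for $Q^\star$. This gives a finite-dimensional description of the instances that determine the resolution. It also shows that infinite resolution always forces $\Omega(\sqrt{|\calS|})$ samples on large state spaces $\calS$.

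\paragraph{Bellman completeness and $\odec$ (Section~\ref{sec:bc}).}
We prove an analogue of \eqref{eq:main} under Bellman completeness, with a gap logarithmic in the sizes of the two function classes. We then show that $\odec$ with squared Bellman error is necessary, up to a polynomial, when $C\ge|\calF|$ and rewards have a margin. It can fail when $C$ is small. The data can show which value functions the learner must protect against without ruling out any of them, and a confidence set discards this information.

\subsection{Comparison with prior work}

The lower bounds of \cite{FKSX22,JRSW24,LSW26} hide a latent state among many states that $\calF$ cannot distinguish. We borrow this device and show that, up to $\log K$, it accounts for the entire sample complexity. The closest result of this kind is that of Jia et al.\ \cite{JRSW24}. They bound the complexity of policy \emph{evaluation} through the concentrability of an aggregated model, and their lower bound constructs its own function class. We treat policy optimization for a prescribed class.

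The resolution is the inverse critical radius of a quantile decision-estimation coefficient (DEC) \cite{FKQR21,FGH23,CFHQRX24}, applied after copies are identified. Our algorithm is a form of exploration by optimization \cite{LS20,FRSS22} over groups of models, a technique due to \cite{CR25,LWZ25}. Chen and Rakhlin \cite{CR25} also prove lower bounds, against adversaries that may redraw the model in every round. Such bounds do not apply to one fixed MDP. Our reduction shows that a fixed MDP can simulate the required randomness, both in the data and when the learned policy is deployed. Appendix~\ref{app:related} discusses further work.

\section{Notation and Setting}\label{sec:setting}

\paragraph{Value classes.}
Fix a finite layered set $\calX=\calX_1\cup\dots\cup\calX_H$ and a finite action set $\calA$. Rewards lie in a fixed finite subset of $[0,1]$ containing $0$ and $1$. Step $H$ leads to a terminal symbol of value zero. For each $x$, let $\psi(\cdot\,;x)$ be a continuous regularizer on $\Delta(\calA)$ with minimum zero. The unregularized case is $\psi\equiv0$. Put $B=H(1+\max\psi)$.

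The class $\calF$ is finite, $|\calF|\ge2$, and each $f\in\calF$ maps $\calX_h\times\calA$ to $[0,H-h+1]$. We write
\[
f(x)=\max_{v\in\Delta(\calA)}\big\{\E_{a\sim v}f(x,a)-\psi(v;x)\big\}
\]
and fix a maximizer $\pi_f(x)$.

\paragraph{MDPs with copies.}
A \emph{state space} is a set $\calS=\{(x,z):x\in\calX,\ z\in[m_x]\}$ with all $m_x\ge1$. We call $s=(x,z)$ a \emph{copy} of $x$ with \emph{tag} $z$. Functions on $\calX$ act on states by ignoring the tag. Any given finite state space is included, by taking it as $\calX$ with $m_x=1$.

An MDP $M$ on $\calS$ has an initial distribution on the first layer and kernels $M(r,s'\mid s,a)$ between consecutive layers. A policy $\pi:\calS\to\Delta(\calA)$ has value $J_M(\pi)=\E^\pi_M\sum_h[r_h-\psi(\pi(s_h);x_h)]$ and occupancy measure $d^\pi$, of total mass $H$. The \emph{loss} of a mixture $\rho$ of policies is
\[
L_M(\rho)=\max_\pi J_M(\pi)-\E_{\pi\sim\rho}J_M(\pi)\in[0,B].
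\]
Let $\calT f(s,a)=\E[r+f(x')\mid s,a]$. Then $Q^\star_M=f$ exactly when $\calT f=f$ on $\calS\times\calA$, and in this case we write $\pi^\star=\pi_f$.

\paragraph{Offline problems.}
An \emph{instance} $I$ is an MDP $M$ together with a source of i.i.d.\ samples, and $L_I=L_M$. For \emph{transition data}, a sample is $(s,a,r,s')$ with $(s,a)\sim\mu$. For \emph{trajectory data}, it is an episode of a policy $\pi_b$, and we put $\mu=d^{\pi_b}/H$. The coverage $C^\pi$ is the least $C$ such that $d^\pi\le CH\mu$.

A \emph{problem} $\calI$ is a set of instances with one data format. A learner \emph{$(\epsilon,\delta)$-succeeds} on $I$ if it outputs $\rho$ with $L_I(\rho)\le\epsilon$ with probability at least $1-\delta$. The \emph{sample complexity} $n^\star(\epsilon,\delta)$ is the least $n\ge1$ such that, for every state space, some $n$-sample learner succeeds on all instances of $\calI$ with that state space. Throughout, the least element of an empty set is $\infty$.

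\paragraph{Regular problems.}
We use three operations on instances.
\begin{itemize}
\item \emph{Renaming} permutes the tags of each $x$.
\item \emph{Splitting} replaces each copy of $x$ by $b_x$ clones with the same dynamics and behavior policy. The clones share its incoming probability and its $\mu$-mass equally.
\item \emph{Splicing} takes the disjoint union of two instances, and mixes both their initial distributions and their measures $\mu$ with weights $\theta$ and $1-\theta$. Each part keeps its behavior policy.
\end{itemize}

\begin{definition}[Regularity]
For $K\ge2$, a problem is \emph{$K$-regular} if it is a union of sets $\calI_1,\dots,\calI_K$, each closed under the three operations. We call these sets \emph{pieces}, and allow them to be empty.
\end{definition}

\begin{lemma}\label{lem:regular}
The problem defined by $Q^\star\in\calF$ is $|\calF|$-regular in either data format. It remains so after adding any of the following assumptions:
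\begin{enumerate}
\item[(i)] a condition on $Q^\star$ alone, such as a value gap;
\item[(ii)] $C^\pi\le C$ for $\pi=\pi^\star$, for some optimal $\pi$, or for all $\pi$;
\item[(iii)] admissibility, that is, $\mu=d^{\pi}/H$ for some $\pi$;
\item[(iv)] $\|g-\calT g\|_\mu^2:=\E_\mu(g-\calT g)^2\le\eta$ for all $g$ in a given subset of $\calF$.
\end{enumerate}
Let $\calW$ and $\calG$ be finite classes on $\calX\times\calA$. Adding weight realizability ($d^{\pi^\star}=Hw\mu$ for some $w\in\calW$) multiplies $K$ by at most $|\calW|$. Adding exact Bellman completeness ($\calT\calF\subseteq\calG$) multiplies it by at most $|\calG|^{|\calF|}$.
\end{lemma}

\section{A Lower Bound for Every Regular Problem}\label{sec:lower}

To \emph{erase} a sample is to delete its tags. Let $\calO$ be the finite set of erased samples, and let $P_I\in\Delta(\calO)$ be their law under $I$. Let $\Pi=\Delta(\calA)^{\calX}$ be the set of \emph{blind} policies, which ignore tags. We write $\Hel(P,q)=1-\sum_o\sqrt{P(o)q(o)}$.

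\begin{definition}[Resolution]\label{def:res}
An integer $N\ge1$ \emph{resolves $\calI$ at $(\epsilon,\delta)$} if for every $q\in\Delta(\calO)$ there is a distribution $p$ over mixtures $\rho\in\Delta(\Pi)$ such that
\[
\PP_{\rho\sim p}\big(L_I(\rho)>\epsilon\big)\le\delta
\qquad\text{for all } I\in\calI \text{ with } \Hel(P_I,q)\le 1/N .
\]
The \emph{resolution} $\Res(\epsilon,\delta)$ is the least such $N$.
\end{definition}

To bound the resolution from above, one chooses a policy with $q$ known. To bound it from below, one exhibits instances with nearly equal erased laws and conflicting demands on the policy. Neither task involves a dataset.

\begin{theorem}\label{thm:lower}
Let $\calI$ be regular, $\epsilon>0$ and $\delta\in(0,1/4)$. Every integer $N\ge4n^\star(\epsilon,\delta)/\delta$ resolves $\calI$ at $(2\epsilon,4\delta)$. In particular, the first inequality in \eqref{eq:main} holds.
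\end{theorem}

\begin{proof}[Proof sketch]
Split each state many times and rename the clones at random. The tags then look independent and uniform, both in the data and in any fixed number of deployments of the learned policy. We can therefore simulate an arbitrary learner from erased data, and convert its output into a mixture of blind policies with nearly the same loss. Running this simulation on samples from $q$ defines $p$. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

Splicing averages both the erased laws and the losses of two instances. Hence, for each piece, the set $\{(P_I,L_I):I\in\calI_k\}$ is convex, where $L_I$ is viewed as a function on $\Delta(\Pi)$. Algorithm~\ref{alg:main} uses this by keeping one weight per piece. In each round it chooses a random decision and a weight update. They are chosen so that whenever the decision is poor for an instance, a sample from that instance raises the expected log-weight of its piece. This log-weight can rise by at most $\log K$ in total.

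We use the truncated loss $\ell_I(\rho)=\min\{1,L_I(\rho)/\epsilon\}$. It is concave under splicing, and its unit range avoids an extra factor of $B/\epsilon$ in the sample complexity.

\begin{algorithm}[ht]
\caption{Offline learning by reweighting pieces}\label{alg:main}
\textbf{Input:} pieces $\calI_1,\dots,\calI_K$, parameters $\epsilon,\delta,N$, and erased samples $o_1,\dots,o_n$.

Set $\kappa=\delta/(24N)$ and let $w_1$ be uniform on $[K]$.

\textbf{For} $t=1,\dots,n$: choose $p_t\in\Delta(\Delta(\Pi))$ and $u_t:\calO\to\Delta([K])$, with all $u_t(k\mid o)\ge\kappa/K$, to minimize $\sup_{k\in[K],\,I\in\calI_k}\Phi_{w_t}(p_t,u_t;k,I)$, where
\[
\Phi_w(p,u;k,I)=\E_{\rho\sim p}\,\ell_I(\rho)+2N\left(\E_{o\sim P_I}\sqrt{\frac{w(k)}{u(k\mid o)}}-1\right).
\]
Then set $w_{t+1}=u_t(\cdot\mid o_t)$.

\textbf{Output:} $\hat\rho\sim p_t$, with $t$ uniform on $[n]$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
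Let $\calI$ be $K$-regular, $\epsilon>0$ and $\delta\in(0,1)$. If $N$ resolves $\calI$ at $(\epsilon\delta/3,\delta/3)$ and $n\ge(4N/\delta)\log K$, then Algorithm~\ref{alg:main} $(\epsilon,\delta)$-succeeds on every $I\in\calI$. In particular, the second inequality in \eqref{eq:main} holds.
\end{theorem}

See Appendix~\ref{app:upper} for the proof. Together, the two theorems show that this one algorithm matches every guarantee for a regular problem that is independent of the number of states, up to the losses in \eqref{eq:main}. The factor $\log K$ cannot be removed from the upper bound.

\begin{example}
Take $H=1$, $\psi\equiv0$, $\calX=[d]$, $\calA=\{0,1\}$ and $C^{\pi^\star}=1$. Let $\calF$ consist of the functions $\mathbf 1\{a=v_x\}$ for $v\in\{0,1\}^d$. This is realizable classification with VC dimension $d$, so $n^\star=\Omega(d)=\Omega(\log|\calF|)$ for small constants $\epsilon,\delta$. Given $q$, play at each $x$ the action that is most likely under $q$. Its loss is at most $2\TV(P_I,q)\le2\sqrt{2/N}$. Thus $\Res(\epsilon,\delta)\le\lceil8/\epsilon^2\rceil$ for every $d$.
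\end{example}

\section{The Resolution under Realizability and Partial Coverage}\label{sec:explicit}

From now on we use transition data. Let $\calI(\calF,C)$ be the problem defined by $Q^\star\in\calF$ and $C^{\pi^\star}\le C$, where $C\ge1$.

For an MDP $M$ with $Q^\star_M\in\calF$, let $\nu_M\in\Delta(\calO)$ be the law of the erased transition of $\pi^\star$ at a uniformly random step. For $g\in\calF$ and $R\in\Delta(\calO)$, define the mean squared Bellman errors
\[
e_M(g)=\frac1H\,\E^{\pi^\star}_M\sum_{h=1}^H\big[(g-\calT g)(s_h,a_h)\big]^2,
\qquad
e_R(g)=\E_{R}\Big[\big(g(x,a)-\E_R[r+g(x')\mid x,a]\big)^2\Big].
\]
A \emph{history MDP} has one state for each sequence $(x_1,a_1,r_1,\dots,x_h)$, regarded as a copy of $x_h$, and its transitions extend the sequence.

\begin{theorem}[Canonical instances]\label{thm:canonical}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $Q^\star_M=f\in\calF$ and $e_R(f)=0$. There is an instance $I=I(M,R)$ in $\calI(\calF,C)$, with $Q^\star=f$ and $L_I=L_M$ on $\Delta(\Pi)$, such that for all $g\in\calF$
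\begin{equation}\label{eq:canonical}
P_I=\frac1C\,\nu_M+\Big(1-\frac1C\Big)R,
\qquad
\|g-\calT g\|_\mu^2=\frac1C\,e_M(g)+\Big(1-\frac1C\Big)e_R(g).
\end{equation}
\item[(b)] For every instance in $\calI(\calF,C)$, there is an instance $I(M,R)$ with $M$ a history MDP that has the same $Q^\star$, the same erased law and the same loss on $\Delta(\Pi)$. None of its errors $\|g-\calT g\|_\mu^2$ is larger.
\end{enumerate}
\end{theorem}

Thus Definition~\ref{def:res} needs to range only over a history MDP $M$ and a law $R$, both subject to linear Bellman equations. The law $R$ acts as a decoy. It must agree with $Q^\star$, but it need not describe any transition that a deployed policy can encounter.

Because the canonical instances share one state space, the lower bound can be made quantitative in the number of states.

\begin{corollary}\label{cor:sqrt}
There is an integer $m_0$, depending only on $\calX$, $\calA$ and the reward set, with the following property. Let $b\ge1$ be an integer and $\delta\in(0,1/4)$. If an $n$-sample learner $(\epsilon,\delta)$-succeeds on all instances of $\calI(\calF,C)$ with state space $\calX\times[bm_0]$, and $n\ge1$, then
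\[
n\ge\min\left\{\frac\delta5\,\Res(2\epsilon,4\delta),\ \frac1H\sqrt{\frac{\delta b}{24}}-\Big\lceil\frac{6B^2}{\epsilon^2\delta}\Big\rceil\right\}.
\]
\end{corollary}

The $\sqrt{|\calS|}$ barrier found for one class in \cite{LSW26} therefore applies to every class of infinite resolution. Both proofs are in Appendix~\ref{app:explicit}.

\section{Bellman Completeness}\label{sec:bc}

\subsection{A characterization with a logarithmic gap}

Under exact completeness, Lemma~\ref{lem:regular} gives \eqref{eq:main} with a gap of order $|\calF|\log|\calG|$. We obtain a logarithmic gap for guarantees with two further properties. First, they hold for all subclasses of $\calF$, as guarantees based on value gaps or regularization do. Second, they tolerate a completeness error on $\mu$ of the order of the statistical error, as the standard least-squares analysis does \cite{CJ19}.

Fix $\calF$, $C$ and $\Gamma\ge|\calF|$. Let $n_\bc(\epsilon,\delta)$ be the least $n\ge1$ with the following property. For every state space, every $\calF'\subseteq\calF$ and every class $\calG$ of at most $\Gamma$ functions with values in $[0,H]$, some $n$-sample learner $(\epsilon,\delta)$-succeeds whenever
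\begin{equation}\label{eq:bc}
Q^\star\in\calF',\qquad C^{\pi^\star}\le C,\qquad
\max_{f\in\calF'}\min_{g\in\calG}\|g-\calT f\|_\mu^2\le H^2/n .
\end{equation}
Let $\calJ(\calF',\eta)$ consist of the instances of $\calI(\calF',C)$ with $\|g-\calT g\|_\mu^2\le\eta$ for all $g\in\calF'$. Define $\Res_\bc(\epsilon,\delta)$ as the least $N$ that resolves $\calJ(\calF',H^2/N)$ at $(\epsilon,\delta)$ for every $\calF'\subseteq\calF$. This coefficient does not involve $\calG$. By Theorem~\ref{thm:canonical}, it is again determined by canonical instances.

\begin{theorem}\label{thm:bc}
There is a universal constant $c$ such that, for all $\epsilon>0$ and $\delta\in(0,1/4)$,
\[
\frac\delta5\,\Res_\bc(2\epsilon,4\delta)\;\le\; n_\bc(\epsilon,\delta)\;\le\;\frac c\delta\,\Res_\bc\Big(\frac{\epsilon\delta}6,\frac\delta6\Big)\log\Gamma .
\]
\end{theorem}

\subsection{When is \texorpdfstring{$\odec$}{Ordec} tight?}

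With mean squared Bellman error as the discrepancy, the offset coefficient of \cite{LSW26} takes the following form in our setting:
\[
\odec_\gamma(\calF')=\min_{\rho\in\Delta(\Pi)}\ \sup_{M:\,Q^\star_M\in\calF'}\Big\{L_M(\rho)-\gamma\max_{g\in\calF'}e_M(g)\Big\}.
\]
Their algorithm builds a confidence set $\hat\calF$ and outputs the minimizer for $\hat\calF$. Coverage gives $e_M(g)\le C\|g-\calT g\|_\mu^2$. So under \eqref{eq:bc}, with the confidence set of Lemma~\ref{lem:conf}, its loss is with probability $1-\delta$ at most
\begin{equation}\label{eq:e2d}
\odec_\gamma(\hat\calF)+O\big(\gamma CH^2\log(\Gamma/\delta)/n\big).
\end{equation}
We first prove a converse. Say that $\calF$ has \emph{margin} $\sigma\in(0,1/2]$ if each $f\in\calF$ is the optimal value function of some MDP whose mean rewards lie in $[\sigma,1-\sigma]$.

\begin{theorem}[Necessity for large $C$]\label{thm:ordec}
Suppose $\calF$ has margin $\sigma$ and $C\ge|\calF|$. If $\odec_\gamma(\calF')>\epsilon>0$ for some $\gamma>0$ and $\calF'\subseteq\calF$, then
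\[
\Res_\bc\Big(\frac\epsilon2,\frac{\epsilon}{2B}\Big)>\frac\sigma2\sqrt{\frac\gamma B}
\qquad\text{and hence}\qquad
n_\bc\Big(\frac\epsilon4,\frac\epsilon{8B}\Big)\ge\frac{\epsilon\sigma}{80B}\sqrt{\frac\gamma B}.
\]
\end{theorem}

In this regime, the value of $\gamma$ needed to make $\max_{\calF'}\odec_\gamma(\calF')$ small determines the sample complexity up to a polynomial, by \eqref{eq:e2d} and Theorem~\ref{thm:ordec}. Usually, however, $|\calF|$ is exponentially larger than $C$. In that regime the entire confidence-set approach can fail.

A \emph{confidence-set rule} for a problem computes a set $\hat\calF\subseteq\calF$ that contains $Q^\star$ with probability at least $1-1/(2|\calF|)$ on every instance, and then chooses its output from $\hat\calF$ alone. Requiring this confidence level adds only $O(\log|\calF|)$ to the logarithmic term in the usual bounds.

\begin{theorem}[Confidence sets are insufficient]\label{thm:separation}
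For every even $K\ge4$ there is a class $\calF$ of size $K$, with $H=2$, $\psi\equiv0$ and margin $1/4$, such that $Q^\star\in\calF$ implies $\calT\calF\subseteq\calF$ and the following hold.
\begin{enumerate}
\item[(a)] For every $1\le n\le K/2$, some learner has expected loss at most $C/n$ on $\calI(\calF,C)$, simultaneously for all $C$.
\item[(b)] $\odec_\gamma(\calF)\ge1/8$ for every $\gamma>0$.
\item[(c)] For every $n$, every confidence-set rule for $\calI(\calF,2)$ has expected loss at least $1/16$ on some instance.
\end{enumerate}
\end{theorem}

Part (b) also holds for the average Bellman error used in \cite{LSW26}. Taking $K=C=4$ and applying Theorem~\ref{thm:ordec} gives infinite resolution under exact completeness, which recovers their impossibility result. The proofs for this section are in Appendix~\ref{app:bc}.

\begin{thebibliography}{CFH+24}

\bibitem[CFH+24]{CFHQRX24} F.~Chen, D.~J.~Foster, Y.~Han, J.~Qian, A.~Rakhlin and Y.~Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. \emph{NeurIPS}, 2024.

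\bibitem[CJ19]{CJ19} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.

\bibitem[CJ22]{CJ22} J.~Chen and N.~Jiang. Offline reinforcement learning under value and density-ratio realizability: The power of gaps. \emph{UAI}, 2022.

\bibitem[CR25]{CR25} F.~Chen and A.~Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

\bibitem[DEM]{DEM} Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

\bibitem[Fan53]{Fan53} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47, 1953.

\bibitem[FGH23]{FGH23} D.~J.~Foster, N.~Golowich and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.

\bibitem[FKQR21]{FKQR21} D.~J.~Foster, S.~M.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

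\bibitem[FKSX22]{FKSX22} D.~J.~Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.

\bibitem[FRSS22]{FRSS22} D.~J.~Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.

\bibitem[GM24]{GM24} N.~Golowich and A.~Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. \emph{Reinforcement Learning Conference}, 2024.

\bibitem[JRSW24]{JRSW24} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y.~Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.

\bibitem[LS20]{LS20} T.~Lattimore and C.~Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.

\bibitem[LSW26]{LSW26} H.~Liu, B.~Snyder and C.-Y.~Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.

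\bibitem[LWZ25]{LWZ25} H.~Liu, C.-Y.~Wei and J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. \emph{COLT}, 2025.

\bibitem[MZ24]{MZ24} C.~Mao and Q.~Zhang. A theory of learnability for offline decision making. arXiv preprint, 2024.

\bibitem[NA24]{NA24} T.~Nguyen-Tang and R.~Arora. On the statistical complexity of offline decision-making. \emph{ICML}, 2024.

\bibitem[SJK+19]{SJKAL19} W.~Sun, N.~Jiang, A.~Krishnamurthy, A.~Agarwal and J.~Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.

\bibitem[UKLS23]{UKLS23} M.~Uehara, N.~Kallus, J.~D.~Lee and W.~Sun. Offline minimax soft-Q-learning under realizability and partial coverage. \emph{NeurIPS}, 2023.

\bibitem[XJ21]{XJ21} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.

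\bibitem[ZHH+22]{ZHHJL22} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang and J.~D.~Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Offline RL with value approximation.}
Realizability alone suffices under pushforward coverage \cite{XJ21}. Under partial coverage, positive results use a second realizable function, such as a density ratio \cite{ZHHJL22,CJ22,UKLS23}, or completeness together with further structure \cite{GM24,LSW26}. Sun et al.\ \cite{SJKAL19} define a model-free learner as one that sees a state only through the values that the function class assigns to it. When $\calX$ is the set of these value profiles, our blind learners are of this type. Our lower bound applies to all learners.

\paragraph{Complexity measures for offline decisions.}
Nguyen-Tang and Arora \cite{NA24} give nearly matching minimax bounds in terms of pseudo-dimension and policy transfer coefficients, mainly for contextual bandits. Mao and Zhang \cite{MZ24} study an offline analogue of the DEC whose upper bound depends on the size of the model class. A sharper measure for offline bandits is developed in \cite{DEM}. In our problems the model class has unbounded dimension, and the bounds pay only for the function classes supplied to the learner.

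\section{Proofs in Sections~\ref{sec:setting} and~\ref{sec:lower}}\label{app:lower}

Spaces of probability measures carry the weak topology. Thus $\Delta(\Pi)$ and $\Delta(\Delta(\Pi))$ are compact, and each $L_I$ is continuous on $\Delta(\Pi)$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Index the pieces by $f=Q^\star$ and, when relevant, by $w$ and by the map $\calT:\calF\to\calG$. Renaming preserves every assumption. After splitting or splicing, the law of $(r,x')$ at a state-action pair equals that at the pair it came from. So $\calT g$ is unchanged for all $g\in\calF$, and so is $Q^\star$.

Under splitting, copy a policy to all clones. Then $d^\pi$ and $\mu$ are both divided by $b_x$. Under splicing, combine a policy from each part. Then both measures are multiplied by $\theta$ on one part and by $1-\theta$ on the other. These operations preserve optimality, density ratios and admissibility. The error $\|g-\calT g\|_\mu^2$ is unchanged by splitting and averaged by splicing.

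It remains to check all-policy coverage for a policy $\pi$ that distinguishes clones. Let $\bar\pi(s)$ be its average over the clones of $s$. Then $\pi$ visits a given clone of $s$ with probability $d^{\bar\pi}(s)/b_x$. Changing $\bar\pi$ to play $a$ at $s$ does not change the probability of reaching $s$. Hence $d^{\bar\pi}(s)/b_x\le CH\mu(s,a)/b_x$ for every $a$, as required.
\end{proof}

Given a learner $\Alg$ on $\calX\times[m]$, define its \emph{blind version} as follows. It receives erased data and attaches an independent uniform tag in $[m]$ to every occurrence of a state. It runs $\Alg$ on the result and obtains $\rho$. It outputs the law $\rho^\circ\in\Delta(\Pi)$ of the policy
\[
x\mapsto\pi(x,z_h)\quad(x\in\calX_h),
\]
where $\pi\sim\rho$ and $z_1,\dots,z_H$ are independent and uniform on $[m]$. This construction does not depend on the instance.

\begin{lemma}[Erasing tags]\label{lem:erase}
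Let $\Alg$ use $n$ samples, let $k=\lceil6B^2/(\epsilon^2\delta)\rceil$, and let $b\ge24H^2(n+k)^2/\delta$. Let $I$ be an instance for which every $b_x=m/m_x$ is an integer and at least $b$. Suppose $\Alg$ $(\epsilon,\delta)$-succeeds on every renaming of the split of $I$ by the factors $b_x$. Then, on data from $P_I^{\otimes n}$, its blind version satisfies
\[
\PP\big(L_I(\rho^\circ)>2\epsilon\big)\le3\delta/2 .
\]
\end{lemma}

\begin{proof}
We compare two experiments. Each generates $n$ samples from $I$ and runs $\Alg$ to obtain $\rho$. It then runs $k$ episodes in the MDP of $I$, each with an independent policy drawn from $\rho$. The experiments differ only in the tag shown to the learner or policy when the state $(x,z)$ occurs.
\begin{itemize}
\item In the \emph{real} experiment, we first draw independent uniform bijections $\tau_x:[m_x]\times[b_x]\to[m]$. Each occurrence shows $\tau_x(z,c)$ for a fresh uniform $c\in[b_x]$.
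\item In the \emph{ideal} experiment, each occurrence shows a fresh uniform element of $[m]$.
\end{itemize}
Given the bijections, the real experiment runs $\Alg$ on a renamed split of $I$ and deploys its output there. The ideal experiment runs the blind version and deploys $\rho^\circ$ in $I$.

At most $2H(n+k)$ states occur. Reveal the bijections only as their values are needed, and condition on the entire past after $j$ occurrences. The next triple $(x,z,c)$ is new with probability at least $1-j/b$. If it is new, its tag is uniform among at least $m-j$ unused tags. So the conditional law of the next tag is within total variation $j/b+j/m\le2j/b$ of uniform. All other steps use the same kernels in both experiments. We can therefore couple them to agree except with probability
\[
\sum_{j<2H(n+k)}\frac{2j}b\le\frac{4H^2(n+k)^2}b\le\frac\delta6 .
\]

Let $\hat L$ be the optimal value minus the average regularized return of the $k$ episodes. The optimal value is the same in $I$ and in all its renamed splits. Condition on $\rho$, and in the real experiment also on the bijections. The returns are then independent and lie in an interval of length $B$. By Chebyshev's inequality, $\hat L$ differs from the loss of the deployed mixture by more than $\epsilon/2$ with probability at most $B^2/(k\epsilon^2)\le\delta/6$. Therefore
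\[
\PP_{\rm ideal}\big(L_I(\rho^\circ)>2\epsilon\big)
\le\PP_{\rm ideal}\big(\hat L>\tfrac32\epsilon\big)+\frac\delta6
\le\PP_{\rm real}\big(\hat L>\tfrac32\epsilon\big)+\frac\delta3
\le\delta+\frac\delta2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $n=n^\star(\epsilon,\delta)$ is finite. Fix $N\ge4n/\delta$ and $q\in\Delta(\calO)$.

First consider finitely many instances $I\in\calI$ with $\Hel(P_I,q)\le1/N$. Choose a common multiple $m$ of all their numbers $m_x$, large enough for Lemma~\ref{lem:erase}. Let $\Alg$ be a successful $n$-sample learner on $\calX\times[m]$. By regularity, the lemma applies to each of these instances. Let $p$ be the law of $\rho^\circ$ on data from $q^{\otimes n}$.

For any laws $P,Q$ and any event $E$, the triangle inequality in $L_2$ gives $\sqrt{Q(E)}\le\sqrt{P(E)}+\sqrt{2\Hel(P,Q)}$. Hence $Q(E)\le2P(E)+4\Hel(P,Q)$. Moreover,
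\[
\Hel(P_I^{\otimes n},q^{\otimes n})=1-\big(1-\Hel(P_I,q)\big)^n\le n/N,
\]
and appending the learner's independent randomness does not change this distance. Each of the chosen instances therefore satisfies
\[
\PP_{\rho\sim p}\big(L_I(\rho)>2\epsilon\big)\le3\delta+4n/N\le4\delta .
\]

For a fixed $I$, the set of $p$ satisfying this bound is closed, because $\{\rho:L_I(\rho)>2\epsilon\}$ is open. We have shown that these closed sets have the finite intersection property. By compactness, one $p$ works for all $I\in\calI$ with $\Hel(P_I,q)\le1/N$. Finally, $\lceil4n/\delta\rceil\le5n/\delta$.
\end{proof}

\section{Proofs in Section~\ref{sec:upper}}\label{app:upper}

We use the following minimax theorem \cite{Fan53}. Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $V$ be convex. If $\Psi:U\times V\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_U\sup_V\Psi=\sup_V\min_U\Psi$.

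\begin{lemma}\label{lem:saddle}
Under the assumptions of Theorem~\ref{thm:upper}, for every $w\in\Delta([K])$, the minimum in Algorithm~\ref{alg:main} is attained and is at most $3\delta/4$.
\end{lemma}

\begin{proof}
The feasible pairs $(p,u)$ form a compact convex set, on which $\Phi_w$ is continuous and convex. By the minimax theorem, it suffices to find, for each finitely supported prior on pairs $(k,I)$ with $I\in\calI_k$, a feasible $(p,u)$ with average payoff at most $3\delta/4$.

Let $\lambda$ be the marginal law of $k$. For each $k$ with $\lambda_k>0$, splice the instances with their conditional probabilities as weights. This gives one instance $I_k\in\calI_k$ whose erased law $P_k$ and loss are the conditional averages. Since $\min\{1,\cdot/\epsilon\}$ is concave, the average payoff is at most $\sum_k\lambda_k\Phi_w(p,u;k,I_k)$.

Put $q=\sum_k\lambda_kP_k$ and $D_k=\Hel(P_k,q)$. Let $p$ be given by Definition~\ref{def:res} for this $q$. If $D_k\le1/N$, then $\E_p\ell_{I_k}\le\delta/3+\delta/3$. Otherwise $\E_p\ell_{I_k}\le1\le ND_k$. In both cases,
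\begin{equation}\label{eq:offset}
\E_p\ell_{I_k}-ND_k\le2\delta/3 .
\end{equation}
Set $u(k\mid o)=(1-\kappa)\lambda_kP_k(o)/q(o)+\kappa/K$ when $q(o)>0$, with the first term zero if $\lambda_k=0$. Let $u(\cdot\mid o)$ be uniform when $q(o)=0$. Since $(1-\kappa)^{-1/2}\le1+\kappa$, summing over the support of $\lambda$ gives
\begin{align*}
\sum_k\lambda_k\,\E_{o\sim P_k}\sqrt{\frac{w(k)}{u(k\mid o)}}
&\le(1+\kappa)\sum_k\sqrt{\lambda_kw(k)}\,(1-D_k)\\
&\le(1+\kappa)\sum_k\frac{w(k)+\lambda_k(1-D_k)^2}2
\;\le\;1+\kappa-\frac12\sum_k\lambda_kD_k .
\end{align*}
Together with \eqref{eq:offset}, this bounds the average payoff by $2\delta/3+2N\kappa=3\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let the true instance be $I\in\calI_k$. Lemma~\ref{lem:saddle} and the inequality $2(\sqrt v-1)\ge\log v$ give
\[
\E_{\rho\sim p_t}\ell_I(\rho)\le\frac{3\delta}4+N\,\E\left[\log\frac{w_{t+1}(k)}{w_t(k)}\ \Big|\ o_1,\dots,o_{t-1}\right].
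\]
Take expectations and average over $t$. The logarithms telescope to at most $\log K$, so
\[
\PP\big(L_I(\hat\rho)>\epsilon\big)\le\E\,\ell_I(\hat\rho)\le\frac{3\delta}4+\frac{N\log K}n\le\delta .\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:explicit}}\label{app:explicit}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
\textbf{Part (a).} Add to $M$ one unreachable copy $x^\circ$ of each $x$. At $(x^\circ,a)$, draw $(r,x')$ from $R(\cdot\mid x,a)$ and move to $(x')^\circ$. If $R(x,a)=0$, use instead the law of $(r,x')$ at any old copy of $x$. The Bellman equation for $f$ holds at every state, so $Q^\star=f$. Losses are unchanged.

Set $\mu=d^{\pi_f}/(CH)$ on the old states and $\mu(x^\circ,a)=(1-1/C)R(x,a)$ on the new ones. This is a probability measure with $C^{\pi_f}\le C$, and \eqref{eq:canonical} follows by adding the contributions of the two parts.

\textbf{Part (b).} Let $(M_0,\mu)$ be an instance with $Q^\star=f$. Give the history MDP $M$ the erased initial distribution of $M_0$. For its kernel, use the conditional law in $M_0$ of $(r_h,x_{h+1})$ given the erased history and $a_h$, under uniformly random actions. At histories of probability zero, use the law of $(r,x')$ at any copy of $x_h$.

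The action probabilities of a blind policy cancel in Bayes' rule. Hence the conditional law of $s_h$ given the erased history and $a_h$ is the same for all blind policies that can generate them. It follows that every blind policy has the same erased trajectory law in $M$ and $M_0$. Each kernel of $M$ is an average of erased kernels of $M_0$ at copies of the same $x$, so $Q^\star_M=f$. Consequently $L_M=L_{M_0}$ on $\Delta(\Pi)$ and $\nu_M=\nu_{M_0}$. Bellman residuals in $M$ are conditional expectations of those in $M_0$, so Jensen's inequality gives $e_M(g)\le e_{M_0}(g)$.

By coverage, $\mu=d^{\pi_f}/(CH)+(1-1/C)\mu'$ for a probability measure $\mu'$, which is arbitrary if $C=1$. Let $R$ be the erased law of a transition drawn from $\mu'$. Jensen's inequality gives $e_R(g)\le\|g-\calT g\|_{\mu'}^2$, and in particular $e_R(f)=0$. By \eqref{eq:canonical}, the instance $I(M,R)$ has all the stated properties.
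\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
The instances $I(M,R)$ with $M$ a history MDP share one state space. Let $m_0$ be the least common multiple of its numbers $m_x$. If $n$ is below the second term of the minimum, then Lemma~\ref{lem:erase} applies to all these instances with $m=bm_0$. The proof of Theorem~\ref{thm:lower} shows that $\lceil4n/\delta\rceil$ resolves them at $(2\epsilon,4\delta)$. By Theorem~\ref{thm:canonical}(b), it then resolves $\calI(\calF,C)$.
\end{proof}

\section{Proofs in Section~\ref{sec:bc}}\label{app:bc}

The next lemma is the standard least-squares confidence bound \cite{CJ19,LSW26}. We include the proof to account for approximate completeness.

\begin{lemma}\label{lem:conf}
Suppose \eqref{eq:bc} holds. From $n$ samples, one can compute $\hat\calF\subseteq\calF'$ such that, with probability at least $1-\delta$,
\[
Q^\star\in\hat\calF
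\qquad\text{and}\qquad
\max_{f\in\hat\calF}\|f-\calT f\|_\mu^2=O\big(H^2\log(\Gamma/\delta)/n\big).
\]
\end{lemma}

\begin{proof}
For $f\in\calF'$ and $g\in\calF'\cup\calG$, put $Y_f=r+f(x')\in[0,H]$ and
\[
Z_{g,f}=(g(s,a)-Y_f)^2-(\calT f(s,a)-Y_f)^2 .
\]
Then $\E Z_{g,f}=\|g-\calT f\|_\mu^2$, $|Z_{g,f}|\le H^2$ and $\E Z_{g,f}^2\le4H^2\,\E Z_{g,f}$. Write $\hat\E$ for the sample mean. Apply Bernstein's inequality and a union bound over at most $2\Gamma^2$ pairs. With probability at least $1-\delta$, all pairs satisfy
\[
|\hat\E Z_{g,f}-\E Z_{g,f}|\le\tfrac12\E Z_{g,f}+\beta,
\qquad \beta=c_0H^2\log(\Gamma/\delta)/n,
\]
for a universal constant $c_0$. Define
\[
\hat\calF=\Big\{f\in\calF':\ \hat\E(f(s,a)-Y_f)^2\le\min_{g\in\calG}\hat\E(g(s,a)-Y_f)^2+\beta\Big\}.
\]
For $f=Q^\star$ we have $Z_{f,f}=0$ and $\hat\E Z_{g,f}\ge-\beta$, so $Q^\star\in\hat\calF$. For $f\in\hat\calF$, choose $g\in\calG$ with $\E Z_{g,f}\le H^2/n$. Then
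\[
\tfrac12\|f-\calT f\|_\mu^2-\beta\le\hat\E Z_{f,f}\le\hat\E Z_{g,f}+\beta\le\tfrac32H^2/n+2\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
Each $\calJ(\calF',\eta)$ is $|\calF|$-regular by Lemma~\ref{lem:regular}.

\textbf{Lower bound.} Let $n=n_\bc(\epsilon,\delta)$ be finite and put $N=\lceil4n/\delta\rceil$. Every instance of $\calJ(\calF',H^2/n)$ satisfies \eqref{eq:bc} with $\calG=\calF'$. By Theorem~\ref{thm:lower}, $N$ resolves this problem at $(2\epsilon,4\delta)$. It therefore resolves the subset $\calJ(\calF',H^2/N)$. This holds for every $\calF'$, so $\Res_\bc(2\epsilon,4\delta)\le N\le5n/\delta$.

\textbf{Upper bound.} Let $N=\Res_\bc(\epsilon\delta/6,\delta/6)$. Take $n=2n_1$ with $n_1=\lceil(c_1N/\delta)\log\Gamma\rceil$, for a large universal constant $c_1$. Condition \eqref{eq:bc} for $n$ implies the same condition for $n_1$. Apply Lemma~\ref{lem:conf} to the first half of the data. With probability at least $1-\delta/2$, the true instance lies in $\calJ(\hat\calF,H^2/N)$.

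Run Algorithm~\ref{alg:main} for this problem on the second half, with failure probability $\delta/2$. If the problem is empty, output any policy. The second half is independent of $\hat\calF$, and $n_1\ge(8N/\delta)\log|\calF|$. Theorem~\ref{thm:upper} and a union bound complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordec}]
Put $\eta=B/\gamma$ and $\theta=\sqrt\eta/\sigma$.

\textbf{Step 1: choose one MDP for each value function.}
By the minimax theorem, there is a finitely supported prior on MDPs with $Q^\star_M\in\calF'$ such that
\[
\E\Big[L_M(\rho)-\gamma\max_{g\in\calF'}e_M(g)\Big]>\epsilon\qquad\text{for all }\rho\in\Delta(\Pi).
\]
Let $\lambda_f$ be the prior probability that $Q^\star_M=f$. When $\lambda_f>0$, splice the corresponding MDPs into one MDP $M_f$. Splicing averages $L_M$ and each $e_M(g)$, so the inequality remains true for the prior that selects $M_f$ with probability $\lambda_f$.

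Let $\calF''$ consist of those $f$ with $\lambda_f>0$ and $\max_{g\in\calF'}e_{M_f}(g)\le\eta$. The other terms are nonpositive because $L\le B$. Hence
\begin{equation}\label{eq:conflict}
\sum_{f\in\calF''}\lambda_fL_{M_f}(\rho)>\epsilon\qquad\text{for all }\rho\in\Delta(\Pi).
\end{equation}

\textbf{Step 2: build nearly identical data laws.}
Let $q$ be the uniform average of $\nu_{M_f}$ over $f\in\calF''$. Since $C\ge|\calF|\ge\max\{2,|\calF''|\}$, for each $f\in\calF''$ we can write
\[
q=\frac1C\,\nu_{M_f}+\Big(1-\frac1C\Big)R^0_f,
\]
where $R^0_f$ is a convex combination of the laws $\nu_{M_{f'}}$ for $f'\in\calF''$. Jensen's inequality gives $e_{R^0_f}(g)\le\eta$ for all $g\in\calF'$.

We now modify $R^0_f$ so that it satisfies the Bellman equation for $f$ exactly. At a pair $(x,a)$ of positive mass, let $\xi=f(x,a)-\E_{R^0_f}[r+f(x')\mid x,a]$. If $\xi>0$, the margin provides an outcome $(r,x')$ of value $v=r+f(x')\ge f(x,a)+\sigma$: take $r=1$ and let $x'$ maximize $f$ on the next layer. Mix the conditional law with this outcome, giving it weight
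\[
t=\frac{\xi}{\xi+v-f(x,a)}\le\frac{|\xi|}\sigma .
\]
The residual of $f$ becomes zero. If $\xi<0$, argue symmetrically with $r=0$ and a minimizing $x'$. Call the resulting law $R_f$.

We have $e_{R_f}(f)=0$ and $\E t^2\le\theta^2$, so $\TV(R_f,R^0_f)\le\theta$. The residual of any $g\in\calF'$ changes by at most $Ht$. Thus
\[
e_{R_f}(g)\le2\eta+2H^2\theta^2\le4H^2\theta^2 .
\]
By Theorem~\ref{thm:canonical}(a), the instance $I_f=I(M_f,R_f)$ lies in $\calJ(\calF',4H^2\theta^2)$. It also satisfies $\Hel(P_{I_f},q)\le\TV(P_{I_f},q)\le\theta$.

\textbf{Step 3: conclude.}
Let $1\le N\le1/(2\theta)$. Then every $I_f$ lies in $\calJ(\calF',H^2/N)$ and satisfies $\Hel(P_{I_f},q)\le1/N$. If $N$ resolved this problem at $(\epsilon/2,\epsilon/(2B))$, some $p$ would satisfy
\[
\E_{\rho\sim p}L_{M_f}(\rho)\le\frac\epsilon2+B\cdot\frac\epsilon{2B}=\epsilon\qquad\text{for all }f\in\calF''.
\]
This contradicts \eqref{eq:conflict}. So $\Res_\bc(\epsilon/2,\epsilon/(2B))>1/(2\theta)$, and Theorem~\ref{thm:bc} gives the bound on $n_\bc$.
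\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Let $\calX_1=\{y,y'\}$ and $\calX_2=\{v,v'\}$. The actions are the subsets of $[K]$ of size at most $K/2$. For $i\in[K]$, define
\[
f_i(y,a)=f_i(y',a)=\tfrac54,\qquad
f_i(v',a)=\tfrac34,\qquad
f_i(v,a)=\tfrac14+\tfrac12\mathbf 1\{i\in a\}.
\]
The greedy policy $\pi_{f_i}$ plays $\{i\}$ at $y$ and $v$, and plays $\emptyset$ at $y'$ and $v'$.

Every $f_j$ gives both states of the second layer the value $3/4$. Thus $Q^\star=f_i$ exactly when the mean rewards equal $1/2$ in the first layer and $f_i$ in the second, whatever the transitions are. In that case $\calT f_j=f_i$ for all $j$. This proves the claims about margin and completeness. When $Q^\star=f_i$, the loss of a policy is half the probability that it reaches $v$ and plays an action not containing $i$.

\textbf{Part (a).}
Let $T$ be the set of $j$ for which the action $\{j\}$ appears in the data. Since $|T|\le n\le K/2$, the set $T$ is an action. Play $T$ at $v$ and $\emptyset$ everywhere else.

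Suppose $Q^\star=f_i$, and let $\alpha$ be the total $\mu$-mass of the action $\{i\}$. Coverage gives
\[
\PP(x_1=y)+\PP^{\pi^\star}(x_2=v)\le2C\alpha .
\]
Our policy agrees with $\pi^\star$ at $y'$, so it reaches $v$ with probability at most $2C\alpha$. Its loss is zero unless $i\notin T$, which has probability $(1-\alpha)^n$. The expected loss is therefore at most $C\alpha(1-\alpha)^n\le C/n$.

\textbf{Part (b).}
Let $M_i$ have one copy of each state, Bernoulli rewards, $Q^\star=f_i$ and initial state $y$. At $y$, the action $\{i\}$ leads to $v'$ and all other actions lead to $v$. At $y'$, all actions lead to $v'$. Every $f_j$ has zero Bellman residual along the trajectory of $\pi_{f_i}$, so the penalty in $\odec$ vanishes. This remains true for the average Bellman error.

Fix any policy, and let $a_1$ and $a_2$ be its random actions at $y$ and $v$. Its average loss is
\begin{equation}\label{eq:eighth}
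\frac1{2K}\sum_{i=1}^K\PP\big(a_1\ne\{i\},\ i\notin a_2\big)\ge\frac12\Big(1-\frac1K-\frac12\Big)\ge\frac18 .
\end{equation}
The same bound holds for mixtures, which proves (b).

\textbf{Part (c).}
Let $\mu_i$ put mass $1/4$ on $(y,\{i\})$, mass $1/4$ on $(y',\emptyset)$ and mass $1/2$ on $(v',\emptyset)$. Then $(M_i,\mu_i)\in\calI(\calF,2)$.

For each $j$, let $M'_j$ have Bernoulli rewards, $Q^\star=f_j$ and initial state $y'$, with every action in the first layer leading to $v'$. The instance $(M'_j,\mu_i)$ also lies in $\calI(\calF,2)$, and it has the same data law as $(M_i,\mu_i)$. Under this law, a confidence-set rule must therefore retain each $f_j$ with probability at least $1-1/(2K)$. By a union bound, $\hat\calF=\calF$ with probability at least $1/2$.

On this event, the output of the rule has a law that does not depend on $i$. By \eqref{eq:eighth}, its expected loss is at least $1/16$ on some $(M_i,\mu_i)$.
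\end{proof}

\section{Limitations and Future Work}

Our results concern guarantees that survive duplication of states, including initial states. On one small state space, a learner may do better by visiting states repeatedly. We assume finite function classes and action sets. The gap in \eqref{eq:main} grows as $\delta$ tends to zero, so for small $\delta$ the characterization is only polynomially tight. The optimization in Algorithm~\ref{alg:main} is convex, but we do not claim that it can be solved efficiently.

For exact Bellman completeness with one fixed pair $(\calF,\calG)$, our gap is of order $|\calF|\log|\calG|$. Theorem~\ref{thm:bc} does not capture guarantees that rely on the richness of the whole class, such as the linear result of \cite{GM24}. Bounded Bellman rank and pushforward coverage are not preserved by splicing in general, so we do not characterize them. Finding matching bounds with a logarithmic gap in these settings remains open.

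\end{document}
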